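# A dichotomy for greedy expansions with slowly decreasing prescribed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact greedy expansions with prescribed coefficients in a real Hilbert space are known to converge if $\sum c_n=\infty$ and $c_n=o(1/\sqrt n)$, and they may diverge if $c_n\asymp1/\sqrt n$. We study when the size of the coefficients is by itself an obstruction. Let $\gamma_n\downarrow0$, let $\sqrt n\,\gamma_n$ be nondecreasing, and consider the band $\gamma_n\le c_n\le K\gamma_n$ with $K>1$. If $\sum(n\gamma_n)^{-2}<\infty$, we construct one dictionary and one element for which every sequence in the band, even a random or adaptive one, gives divergence. Otherwise, one explicit sequence in the band gives convergence for all symmetric unit-normed dictionaries and all elements. The borderline is at $\sqrt{\ln n/n}$.

The obstruction disappears in two situations. For a class of dictionaries containing normalized Schauder bases, rank-one tensors and Gaussian Gabor atoms, independent uniform coefficients in any such band give convergence almost surely. For any weakness parameter $t<1$, an explicit realization converges in every dictionary as soon as $c_n\to0$ and $\sum c_n=\infty$.

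**Keywords:** greedy expansion, prescribed coefficients, Hilbert space, convergence, random coefficients

**MSC 2020:** 41A58, 41A65

## 1 Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space. A *dictionary* is a set $D=-D$ of unit vectors whose linear span is dense in $H$. We write $\|x\|_D=\sup_{g\in D}(x,g)$. The following process is due to V. N. Temlyakov [1,2].

**Definition 1.1.** Fix $t\in(0,1]$ and positive numbers $c_n$. Given $f\in H$, put $r_0=f$. For $n\ge1$ choose $e_n\in D$ with $(r_{n-1},e_n)\ge t\|r_{n-1}\|_D$, and put $r_n=r_{n-1}-c_ne_n$. Every series $\sum c_ne_n$ obtained in this way is a *realization of the greedy expansion* of $f$ with weakness parameter $t$. For $t=1$ the expansion is called *exact*.

We say that a realization converges if $r_n\to0$, and that it diverges otherwise. The process is not stopped at a zero remainder. For $t=1$ a maximizer may fail to exist, and convergence statements refer to the realizations that do exist. If every $f$ is to be represented, then necessarily
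$$c_n\to0,\qquad \sum_{n=1}^\infty c_n=\infty. \tag{1}$$

For exact expansions, (1) together with $\sum c_n^2<\infty$ is sufficient; see [2,3]. Ar. R. Valiullin and Al. R. Valiullin [4] proved that (1) together with $c_n=o(1/\sqrt n)$ is also sufficient, and constructed a divergent expansion with $c_n\asymp1/\sqrt n$.

Oliaro, Tomatis, Valiullin and Valiullin [5] asked whether larger coefficients can be used in particular dictionaries. They showed that (1) suffices in finite dimension, for orthonormal bases, and for certain direct sums. They also showed that for $t<1$ some realizations may diverge under (1), even for an orthonormal basis.

The dictionary in the counterexample of [4] is computed from the exact values of one sequence. That example therefore leaves a basic question open: at what size do the coefficients become unusable, however well they are chosen? We answer it for orders of magnitude that satisfy a monotonicity assumption, and then show two ways of removing the restriction on size.

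## 2 Main results

We call a positive sequence $\{\gamma_n\}$ *slow* if it is nonincreasing, tends to zero, and $\sqrt n\,\gamma_n$ is nondecreasing. For $K>1$ we consider coefficients in the *band*
$$\gamma_n\le c_n\le K\gamma_n\qquad(n\in\mathbb N). \tag{2}$$

The negative result is the following.

**Theorem 2.1.** *Let $\{\gamma_n\}$ be slow, $K>1$, and $\sum(n\gamma_n)^{-2}<\infty$. There exist a separable Hilbert space $H$, a dictionary $D$ and an element $f$ such that, for every sequence satisfying (2), the exact greedy expansion of $f$ exists and all its realizations diverge. The remainders are bounded away from zero uniformly over all these sequences and realizations.*

Here $D$ and $f$ are fixed before the coefficients. Thus neither randomization nor knowledge of $D$, $f$ and the current remainder can produce convergence within the band.

The positive result uses sequences of the form
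$$c_n=\gamma_n+\varepsilon_n\quad(n\text{ odd}),\qquad c_n=\gamma_n\quad(n\text{ even}). \tag{3}$$

**Theorem 2.2.** *Let $\{\gamma_n\}$ be slow, $K>1$, and $\sum(n\gamma_n)^{-2}=\infty$. Define $c_n$ by (3) with*
$$\varepsilon_n=\frac{K-1}{n\gamma_n}\Big(\sum_{k=1}^n(k\gamma_k)^{-2}\Big)^{-1}.$$
*Then (2) holds, $c_n/\gamma_n\to1$, and for all $H$, $D$ and $f$ every realization of the exact greedy expansion converges.*

So either one sequence in the band serves all dictionaries, or one dictionary defeats all sequences in the band. For $\gamma_n=n^{-1/2}(2b+\ln n)^b$ with $b>0$, the first alternative holds exactly when $b\le1/2$. For $\gamma_n=n^{-\alpha}$ with $0<\alpha<1/2$, the second holds.

Many standard dictionaries admit much larger coefficients.

**Definition 2.3.** A dictionary is *regular* if there is $L\ge1$ with the following property. Whenever $r\in H$, $e\in D$ and $(r,e)=\|r\|_D$, the vector $p=r-(r,e)e$ satisfies
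$$|(p,g)|\le L\|p\|_D\|g-e\|^2\qquad(g\in D). \tag{4}$$

Examples are dictionaries with coherence less than one, symmetrized normalized Schauder bases, unit rank-one tensors of a fixed order, and all time-frequency shifts of a Gaussian (Remark 5.3).

**Theorem 2.4.** *Let $D$ be regular, $f\in H$ and $t=1$.*

1. *Let $\gamma_n>0$ be any nonincreasing sequence tending to zero. Define $c_n$ by (3) with $\varepsilon_n=\varepsilon/(\sqrt n\ln(n+1))$, where $\varepsilon>0$. Then every realization converges.*
2. *Let $\{\gamma_n\}$ be slow, $K>1$, and let the $c_n$ be independent and uniformly distributed on $[\gamma_n,K\gamma_n]$. Then every realization in which $e_n$ is a measurable function of $c_1,\dots,c_{n-1}$ converges almost surely.*

If the selection is not required to be exact, no assumption on the dictionary is needed.

**Theorem 2.5.** *Let $0<t<1$ and let $D$ be any dictionary. Every $f\in H$ has a convergent realization with weakness parameter $t$ and coefficients $\{c_n\}$ if and only if (1) holds.*

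Section 6 gives the selection rule and extends it to expansions with errors in the coefficients.

## 3 Proof of Theorem 2.1

We build sets $D_n$ that the algorithm must visit one after another, whatever the coefficients are. The remainder has three orthogonal components. The first absorbs almost all of each step and cannot become too small. The second is a counter that prevents a set from being used twice. The third has almost constant norm and turns slowly toward new coordinates. It follows a chain of quarter circles, a device familiar from Hundal's example for alternating projections [6].

For a slow sequence, $\gamma_k\le\gamma_n\sqrt{n/k}$ when $k\le n$. Hence
$$n\gamma_n\le\Gamma_n:=\gamma_1+\dots+\gamma_n\le2n\gamma_n. \tag{5}$$

In parts 1–4 we assume $K\ge2$ and number the steps from a large index $N$. Part 5 removes both conventions. The letter $C$ denotes constants depending only on $K$. We first fix a sufficiently small $\rho\in(0,1)$, and then a sufficiently large $N$.

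**1. Parameters.** Put
$$\theta_n=\max\{(n\gamma_n^2)^{-1},(n\gamma_n)^{-2/3}\},\qquad\lambda_n=\gamma_n\theta_n,\qquad\beta_n=\min\{1,n\theta_n^2\}.$$
The sequences $\theta_n,\lambda_n$ are nonincreasing, and $n\theta_n,n\lambda_n$ are nondecreasing. The hypothesis forces $n\gamma_n^2\to\infty$, so $\theta_n\to0$. Also $n\theta_n\to\infty$ and $\lambda_n=\max\{(n\gamma_n)^{-1},\gamma_n^{1/3}n^{-2/3}\}$. It follows that
$$\sum\lambda_n^2<\infty,\qquad\frac{\theta_n}{\beta_n}\to0,\qquad\frac1{n\gamma_n}\le\lambda_n\beta_n. \tag{6}$$

Let $M=\sqrt{6K}$ and $\Omega=K(1+2/M^2)$, and define
$$\alpha_n=1-\Big(1+\frac{M^2}2\Big)\theta_n^2,\qquad\nu_n=M\theta_n,\qquad\eta_n=\frac{\Omega M\theta_n}{n},\qquad\mu_n=\frac{3\rho}{n\gamma_n},$$
$$\omega_n=\Omega M\lambda_n,\qquad\omega_n'=(\Omega-1)M\lambda_n.$$
Then
$$\nu_n\omega_n=2K\gamma_n(1-\alpha_n),\qquad\nu_n(\omega_n-\omega_n')=6K\gamma_n\theta_n^2. \tag{7}$$
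For $n\ge N$ define $\zeta_n>0$ by
$$\alpha_n^2+\zeta_n^2+\nu_n^2+(n-N)\eta_n^2+\mu_n^2=1.$$
Both $n\eta_n^2$ and $\mu_n^2$ are $o(\theta_n^2)$. So for large $N$ this is possible, with $\theta_n^2\le\zeta_n^2\le2\theta_n^2$ and $\alpha_n\ge3/4$.

**2. The dictionary.** Let $H=Z\oplus W\oplus V$, where the summands have orthonormal bases $\{z_k\}_{k\ge N-1}$, $\{w_k\}_{k\ge N}$ and $\{v_k\}_{k\ge0}$.

Let $P_k$ be the orthogonal projection onto $\operatorname{span}\{z_{N-1},\dots,z_k\}$. For $n\ge N$ define the symmetric cone
$$\mathcal C_n=\Big\{x\in P_{n-1}Z:\ |(x,z_k)|\ge\frac{\theta_k}{2K}\|P_kx\|\ \text{ for }N\le k<n\Big\}.$$

In $V$ consider the curve
$$u(k+s)=\cos(\pi s/2)\,v_k+\sin(\pi s/2)\,v_{k+1}\qquad(k=0,1,\dots;\ 0\le s\le1).$$
Put $\tau_n=\frac12\ln(n/N)$ and $u_n=u(\tau_n)$. Then $\|u_m-u_n\|\le|m-n|/\min\{m,n\}$. Let $Y_n$ be the orthogonal complement of $u_n$ in $\operatorname{span}\{v_0,\dots,v_{\lfloor\tau_n\rfloor+1}\}$.

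The set $D_n$ consists of all vectors
$$\alpha_nx^*\pm\zeta_nz_n\pm\nu_nw_n+\eta_n\sum_{k=N}^{n-1}(\pm w_k)+\mu_ny^*,$$
where $x^*\in\mathcal C_n$ and $y^*\in Y_n$ are unit vectors and the signs are chosen independently. It is a compact symmetric set of unit vectors. Put
$$D=\{\pm z_{N-1}\}\cup\bigcup_{n\ge N}D_n.$$
Changing one sign at a time shows that $\operatorname{span}D$ contains all $z_n$, $w_n$ and $Y_n$. Each $v_k$ belongs to $Y_n$ for large $n$. Hence $D$ is a dictionary.

**3. The possible remainders.** Let $R_n$ be the set of vectors $r=x+w+v\in Z\oplus W\oplus V$ with the following properties:

- (a) $x\in\mathcal C_n$ and $\lambda_n\le\|x\|\le2K\gamma_n$;
- (b) $(w,w_k)=\omega_k$ for $k\ge n$, and $|(w,w_k)|\le\omega'_{n-1}$ for $N\le k<n$;
- (c) $v=\sigma u_n+d$, where $d\in Y_n$, $\|d\|\le(3K+3)\rho/n$ and $|\sigma-\rho|\le4K\rho\sum_{k=N}^{n-1}k^{-2}$.

For large $N$, (c) gives $\rho/2\le\sigma\le2\rho$. In particular, $\|r\|\ge\rho/2$ on $R_n$.

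**Lemma 3.1.** *If $r\in R_n$, $e$ maximizes $(r,\cdot)$ on $D_n$, and $\gamma_n\le c\le K\gamma_n$, then $r-ce\in R_{n+1}$.*

*Proof.* The three components of $e$ are optimized separately.

(a) Put $s=\|x\|$. The maximizer has $x^*=x/s$, so the new component is
$$x'=(s-c\alpha_n)\frac xs\mp c\zeta_nz_n,\qquad\|x'\|^2\le s^2-2\alpha_ncs+c^2.$$
The last expression is convex in $s\in[0,2K\gamma_n]$. At $s=0$ it is at most $K^2\gamma_n^2$. At $s=2K\gamma_n\ge2c$ it is at most $s^2-cs\le4K^2\gamma_n^2(1-\frac1{2K})$. Since $\gamma_{n+1}^2\ge\gamma_n^2\,n/(n+1)$, we get $\|x'\|\le2K\gamma_{n+1}$. Moreover,
$$|(x',z_n)|=c\zeta_n\ge\lambda_n\ge\frac{\theta_n}{2K}\|x'\|,$$
and $P_{n-1}x'$ is a multiple of $x$. Thus $x'\in\mathcal C_{n+1}$ and $\|x'\|\ge\lambda_{n+1}$.

(b) The $n$th coordinate becomes $\omega_n-c\nu_n\in[0,\omega_n']$. Later coordinates do not change. Since $\gamma_n\eta_n=\omega_n/n$, each earlier coordinate now has modulus at most
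$$\max\{\omega'_{n-1}-\omega_n/n,\ K\omega_n/n\}.$$
For large $N$ this is at most $\omega_n'$, because $\omega'_{n-1}-\omega_n'\le\omega_n'/(n-1)\le\omega_n/n$.

(c) The maximizer has $y^*=d/\|d\|$, or an arbitrary $y^*$ if $d=0$. The new component is $v'=\sigma u_n+d'$, where $d'\in Y_n$ and
$$\|d'\|=\big|\|d\|-c\mu_n\big|\le3K\rho/n.$$
It lies in $\mathbb Ru_{n+1}\oplus Y_{n+1}$. Its distance from $\mathbb Ru_{n+1}$ is at most $(3K+2)\rho/n\le(3K+3)\rho/(n+1)$. Finally,
$$|(v',u_{n+1})-\sigma|\le\frac\sigma{2n^2}+\frac{\|d'\|}n\le\frac{4K\rho}{n^2}.\qquad\square$$

**4. The greedy choice.** Write $F_m(r)=\max_{g\in D_m}(r,g)$.

**Lemma 3.2.** *If $r\in R_n$, then $F_m(r)<F_n(r)$ for all $m\ge N$ with $m\ne n$. For $m>n$ the upper bound on $\|x\|$ in (a) is not needed.*

*Proof.* Write $F_m(r)=\Phi_m+\Psi_m+\Theta_m$, the three terms coming from $Z$, $W$ and $V$. Put
$$j=\min\{m,n\},\qquad\delta=\min\{1,|m-n|/j\}\ge1/j.$$
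Let $\chi=1$ if $m<n$, and $\chi=0$ otherwise. The monotonicity of $\theta_k$ and $k\theta_k$ gives $|\theta_m-\theta_n|\le\theta_j\delta$.

*The component in $Z$.* We have $\Phi_n=\alpha_n\|x\|$. Put
$$\kappa_k=\Big(1-\frac{\theta_k^2}{4K^2}\Big)^{1/2},\qquad\Pi=\prod_{k=j}^{\max\{m,n\}-1}\kappa_k.$$
The $k$th inequality defining the cones says that $\|P_{k-1}x\|\le\kappa_k\|P_kx\|$.

If $m>n$, every unit $x^*\in\mathcal C_m$ therefore satisfies $\|P_{n-1}x^*\|\le\Pi$. If $m<n$, then $\|P_mx\|\le\Pi\|x\|/\kappa_m$. In this case the $Z$-component of an element of $D_m$ lies in $P_mZ$ and has norm at most $\min\{1,\alpha_m+2\theta_m^2\}$, while $1/\kappa_m\le1+\theta_m^2$. In both cases
$$\Phi_m\le(\alpha_m+3\chi\theta_m^2)\,\Pi\,\|x\|.$$
The first $j\delta$ factors of $\Pi$ have $k<2j$, and hence $\theta_k\ge\theta_j/2$. Consequently
$$\Pi\le\exp\Big(-\frac{\beta_j\delta}{32K^2}\Big)\le1-\frac{\beta_j\delta}{64K^2}.$$
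Using (a) and (6), we obtain for large $N$
$$\Phi_m-\Phi_n\le\|x\|\Big(3\chi\theta_n^2+C\theta_j^2\delta-\frac{\beta_j\delta}{128K^2}\Big)\le6K\chi\gamma_n\theta_n^2-\frac{\lambda_n\beta_j\delta}{200K^2}. \tag{8}$$

*The component in $W$.* Here
$$\Psi_m=\nu_m|(w,w_m)|+\eta_m\sum_{k=N}^{m-1}|(w,w_k)|,$$
and all coordinates of $w$ have modulus at most $C\lambda_n$. If $m>n$, then $\nu_m\omega_m\le\nu_n\omega_n$ and $\eta_m\le\eta_n$. Therefore
$$\Psi_m-\Psi_n\le C\eta_m(m-n)\lambda_n\le C\lambda_n\theta_j\delta.$$

Now let $m<n$. Since $\eta_n\ge(m/n)^2\eta_m$, the second term of $\Psi_m$ exceeds that of $\Psi_n$ by at most $C(\eta_m-\eta_n)m\lambda_n\le C\lambda_n\theta_j\delta$. The first term of $\Psi_m$ is at most
$$\nu_m\omega'_{n-1}\le(\nu_n+M\theta_j\delta)(1+\delta)\omega_n'\le\nu_n\omega_n'+C\lambda_n\theta_j\delta.$$
By (7), in both cases
$$\Psi_m-\Psi_n\le-6K\chi\gamma_n\theta_n^2+C\lambda_n\theta_j\delta. \tag{9}$$

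*The component in $V$.* Let $Q_m$ be the orthogonal projection onto $Y_m$, so that $\Theta_m=\mu_m\|Q_mv\|$. We have $\|Q_mu_n\|\le\|u_n-u_m\|\le2\delta$. Moreover, $Q_mu_n=0$ if $\tau_n\ge\tau_m+2$, that is, if $n/m\ge\exp4$. Together with $\|d\|\le C\rho/n$, this gives $\|Q_mv\|\le C\rho\delta j/n$.

By (6), $\mu_m\le\mu_j\le3\rho\lambda_j\beta_j$. Since $j\lambda_j\le n\lambda_n$,
$$\Theta_m-\Theta_n\le\Theta_m\le C\rho^2\lambda_n\beta_j\delta. \tag{10}$$

Adding (8)–(10), we find
$$F_m(r)-F_n(r)\le\lambda_n\beta_j\delta\Big(-\frac1{200K^2}+C\frac{\theta_j}{\beta_j}+C\rho^2\Big).$$
This is negative for small $\rho$ and large $N$. $\square$

The vectors $\pm z_{N-1}$ cannot be selected for $r\in R_n$ with $n>N$. Indeed, by (a) and (7),
$$|(r,z_{N-1})|\le\kappa_N\|x\|<\|x\|\le\alpha_n\|x\|+\nu_n\omega_n\le F_n(r).$$

Suppose now that a remainder lies in $R_N$ and an element of $D_N$ is selected. If this step and the following ones use coefficients in $[\gamma_n,K\gamma_n]$, $n=N,N+1,\dots$, then the two lemmas apply inductively. A maximizer exists at every step, and the remainders pass through $R_{N+1},R_{N+2},\dots$.

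**5. The first steps.** Let $\{\gamma_n\}$ and $K$ be as in the theorem. Carry out parts 1–4 for
$$\tilde\gamma_n=\frac{\gamma_n}{3K},\qquad\tilde K=3K^2,$$
so that $\tilde K\tilde\gamma_n=K\gamma_n$. With the parameters of that construction, put
$$f_0=\sum_{k\ge N}\omega_kw_k+\rho v_0,\qquad f=f_0+(2K\gamma_N+K\Gamma_N)z_{N-1}.$$
The series converges by (6).

Consider $r=f_0+sz_{N-1}$ with $s\ge K\gamma_N$. By (7),
$$F_N(r)=\alpha_Ns+2K\gamma_N(1-\alpha_N),$$
and Lemma 3.2 gives $F_m(r)<F_N(r)$ for $m>N$. Hence $z_{N-1}$ is selected if $s>2K\gamma_N$, and an element of $D_N$ is selected if $s<2K\gamma_N$. At equality either choice is possible.

So any realization begins with $T$ selections of $z_{N-1}$, where
$$c_1+\dots+c_{T-1}\le K\Gamma_N\le c_1+\dots+c_T.$$
The right inequality gives $T\ge N$, so $c_T\le K\gamma_N$. Thus $r_T=f_0+sz_{N-1}$ with $K\gamma_N\le s\le2K\gamma_N$. This vector belongs to $R_N$, and $e_{T+1}\in D_N$.

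If $T>N$, the left inequality and (5) give
$$\sqrt{(T-1)N}\,\gamma_N\le(T-1)\gamma_{T-1}\le2KN\gamma_N.$$
In all cases $T+1\le9K^2N$. For $i\ge0$ and $n=N+i$ we therefore have $n\le T+1+i\le9K^2n$, whence
$$\tilde\gamma_n\le c_{T+1+i}\le\tilde K\tilde\gamma_n.$$
By part 4, $r_{T+i}\in R_{N+i}$ for all $i\ge0$. Every remainder has norm at least $\rho/2$, and Theorem 2.1 is proved. $\square$

## 4 Proof of Theorem 2.2

The notation of Section 3 is no longer in force, except for $\Gamma_n$. For any realization put
$$a_n=(r_{n-1},e_n),\qquad x_n=a_n-c_n=(r_n,e_n),\qquad p_n=r_{n-1}-a_ne_n=r_n-x_ne_n.$$
Since $\|r_n\|^2=\|p_n\|^2+x_n^2=\|p_{n+1}\|^2+a_{n+1}^2$, we have
$$\Delta_n:=\|p_n\|^2-\|p_{n+1}\|^2=a_{n+1}^2-x_n^2. \tag{11}$$
Exact expansions satisfy
$$a_{n+1}\ge|x_n|\qquad(n\in\mathbb N). \tag{12}$$
Under (12), $\|p_n\|$ is nonincreasing and $\sum\Delta_n\le\|f\|^2$. This monotonicity is Lemma 4.2 of [4]. The first two lemmas below allow any $t\in(0,1]$.

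**Lemma 4.1.** *Assume (1) and (12). Then $a_n\to0$. If $\bar c_n\ge c_n$ is nonincreasing and tends to zero, then*
$$\sum_{n:\ a_n>2\bar c_n}a_nc_n<\infty.$$

*Proof.* Such a majorant exists, for instance $\sup_{k\ge n}c_k$. Put $A_n=\max\{a_n^2,\bar c_n^2\}$. By (11),
$$A_{n+1}\le\max\{x_n^2,\bar c_n^2\}+\Delta_n.$$
The maximum is at most $A_n$, and it is at most $A_n-a_nc_n$ when $a_n>2\bar c_n$. Hence the stated series converges and $A_n$ has a limit. A positive limit would make the series diverge, because $\sum c_n=\infty$. $\square$

For $y\in\operatorname{span}D$, let $\|y\|_1$ be the infimum of $\sum|s_i|$ over finite representations $y=\sum s_ig_i$ with $g_i\in D$. The next lemma is a form of the argument of Jones [7] and Temlyakov [2].

**Lemma 4.2.** *Let the $c_n$ be arbitrary real numbers. Assume (12) and $a_n\to0$.*

1. *If $r_n\not\to0$, there is $\delta>0$ such that $a_n(1+\|f-r_{n-1}\|_1)\ge\delta$ for all $n$.*
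2. *If $\|f-r_{n-1}\|_1\le C+b_1+\dots+b_n$ for all $n$, where $C,b_n\ge0$ and $\sum a_nb_n<\infty$, then $r_n\to0$.*

*Proof.* If $r_n\not\to0$, then $h=\lim\|p_n\|>0$, and every remainder $r$ has norm at least $h$. Choose $f'\in\operatorname{span}D$ with $\|f-f'\|\le h/2$. Then
$$\|r\|^2=(r,f-f')+(r,f')-(r,f-r)\le\tfrac12\|r\|^2+\|r\|_D\big(\|f'\|_1+\|f-r\|_1\big).$$
Since $a_n\ge t\|r_{n-1}\|_D$, the first assertion follows.

For the second, put $B_n=1+C+b_1+\dots+b_n$. Divergence would give $a_n\ge\delta/B_n$. Then $B_n\to\infty$ and $\sum b_n/B_n<\infty$, contrary to the Abel–Dini theorem. $\square$

**Lemma 4.3.** *Let $\gamma_n>0$ be nonincreasing, let $\varepsilon_n\ge0$ be square summable, and define $c_n$ by (3). Then every exact expansion satisfies $\sum_{n\text{ odd}}\varepsilon_na_n<\infty$.*

*Proof.* For odd $n$ put $d_n=c_n-c_{n+1}=\varepsilon_n+\gamma_n-\gamma_{n+1}$. Then $d_n\ge\varepsilon_n$ and $\sum d_n^2<\infty$. The element $e_{n+1}$ minimizes $\|r_n-c_{n+1}g\|$ over $g\in D$. Comparing it with $g=-e_n$, we get
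$$\|r_{n+1}\|^2\le\|r_{n-1}-d_ne_n\|^2=\|r_{n-1}\|^2-2d_na_n+d_n^2.$$
Summation over odd $n$ finishes the proof. $\square$

We now prove Theorem 2.2. Let $\Sigma_n=\sum_{k\le n}(k\gamma_k)^{-2}$. The ratio $\varepsilon_n/\gamma_n=(K-1)/(n\gamma_n^2\Sigma_n)$ decreases from $K-1$ to zero. This gives (1), (2) and $c_n/\gamma_n\to1$. By the Abel–Dini theorem,
$$\sum\varepsilon_n^2<\infty,\qquad\sum\frac{\varepsilon_n}{n\gamma_n}=\infty.$$
The terms of the second series decrease, so it also diverges over odd $n$.

If a realization diverged, Lemmas 4.1 and 4.2 together with (5) would give $a_n\ge\delta'/(n\gamma_n)$ for some $\delta'>0$. This contradicts Lemma 4.3. $\square$

## 5 Proof of Theorem 2.4

Put $\ell_n=\|p_n\|_D$. For $s>0$ and $g\in D$, inequality (4) gives
$$(\pm p_n+se_n,g)\le s-(s/2-L\ell_n)\|g-e_n\|^2.$$
Consequently,
$$|s|>2L\ell_n\ \Longrightarrow\ \operatorname{sgn}(s)\,e_n\text{ is the only maximizer of }(p_n+se_n,\cdot)\text{ on }D. \tag{13}$$
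The triangle inequality for $\|\cdot\|_D$ and (12) give
$$\ell_n\le2a_n,\qquad|a_{n+1}-\ell_n|\le|x_n|\le a_{n+1}. \tag{14}$$
In both parts of the theorem (1) holds, so $a_n\to0$.

**1. The explicit sequence.** Let $n$ be odd and let $d_n$ be as in Lemma 4.3. If $c_n>5La_n$, then $x_n<-2L\ell_n$, and $e_{n+1}=-e_n$ by (13). Otherwise $c_n+c_{n+1}\le10La_n$. In either case
$$\|r_{2k}-r_{2k-2}\|_1\le b_k:=d_{2k-1}+10La_{2k-1}.$$
By Lemma 4.3 and the Cauchy–Schwarz inequality, $\sum\varepsilon_{2k-1}b_k<\infty$.

Put $B_k=1+b_1+\dots+b_k$ and suppose that the realization diverges. Lemma 4.2 gives $b_kB_{k-1}\ge\delta$, so $B_k^2\ge2\delta k$. Since $\varepsilon_{2k-1}-\varepsilon_{2k+1}\asymp k^{-3/2}/\ln(k+1)$, we obtain
$$\sum_k\varepsilon_{2k-1}b_k=\sum_k(\varepsilon_{2k-1}-\varepsilon_{2k+1})(B_k-1)=\infty,$$
a contradiction.

**2. Random coefficients.** We first show that $\ell_n$ cannot drop sharply unless $\|p_n\|$ decreases.

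**Lemma 5.1.** *For every $n$ we have $\ell_n\le8L\ell_{n+1}+\sqrt{2\Delta_n}$.*

*Proof.* Write $a=a_{n+1}$ and $x=|x_n|$. If $a\le4L\ell_{n+1}$, use $\ell_n\le2a$, which follows from (14).

Otherwise (13) gives $\|r_n-\frac a2e_{n+1}\|_D=\frac a2$. Test this against $g=\pm e_n$, with the sign chosen so that $(r_n,g)=x$. We get $a(1-(g,e_{n+1}))\le2(a-x)$. Hence
$$\|p_{n+1}-p_n\|^2=\|xg-ae_{n+1}\|^2\le(a-x)^2+4x(a-x)\le2\Delta_n,$$
and $\ell_n\le\ell_{n+1}+\sqrt{2\Delta_n}$. $\square$

Call an index $n$ *low* if $a_n\le2K\gamma_n$, and *high* otherwise.

**Lemma 5.2.** *There are $J\in\mathbb N$, $\varepsilon\in(0,K-1)$ and $n_1$ with the following property. For each low $n\ge n_1$ one can choose $j\le J$ and intervals $I_i\subset[\gamma_{n+i},K\gamma_{n+i}]$ of length $\varepsilon\gamma_{n+i}$, $0\le i<j$, depending measurably on $n$ and $a_n$ only, such that*
$$c_{n+i}\in I_i\ \text{ and }\ \Delta_{n+i}\le\varepsilon^2\gamma_n^2\ \text{ for all }i<j\quad\Longrightarrow\quad a_{n+j}\in[\gamma_{n+j},K\gamma_{n+j}].$$

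*Proof.* We move $u=a_n/\gamma_n\in[0,2K]$ to $(1+K)/2$ by maps $u\mapsto|u-\sigma|$ with $\sigma\in[1,K]$. First use $\sigma=1$ until $u\le1$. For such $u$, the pair $\sigma=1+d$, $\sigma=1$ with $d=\min\{u,K-1\}$ takes $u$ to $u-d$. Repeat this until $u=0$, and finish with $\sigma=(1+K)/2$. The resulting list $\sigma_0,\dots,\sigma_{j-1}$ has length at most some $J=J(K)$.

Put $\varepsilon=(K-1)/(12J)$, and choose $n_1$ so that $K(\gamma_n-\gamma_{n+J})\le\varepsilon\gamma_n$ for $n\ge n_1$. Let $I_i/\gamma_{n+i}$ be the leftmost subinterval of $[1,K]$ of length $\varepsilon$ containing $\sigma_i$. Then $|c_{n+i}-\sigma_i\gamma_n|\le2\varepsilon\gamma_n$. Also $0\le a_{k+1}-|a_k-c_k|\le\sqrt{\Delta_k}$ for every $k$. Thus
$$\Big|a_{n+j}-\frac{1+K}2\gamma_n\Big|\le3J\varepsilon\gamma_n=\frac{K-1}4\gamma_n,$$
which implies the assertion. $\square$

We claim that, for some constant $\kappa_0>0$ and every low $n\ge n_1$,
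$$\mathbb E\big(\Delta_n+\dots+\Delta_{n+J}\mid c_1,\dots,c_{n-1}\big)\ge\kappa_0\,\ell_n^3/\gamma_n. \tag{15}$$
Note that $a_n$ and $\ell_n$ are determined by $c_1,\dots,c_{n-1}$, and that $\ell_n\le4K\gamma_n$. Put
$$\kappa=\min\Big\{\frac\varepsilon{4K},\ \frac1{4J(8L)^J}\Big\}.$$
With conditional probability at least $(\varepsilon/(K-1))^J$ we have $c_{n+i}\in I_i$ for all $i<j$. On this event there are two cases.

- Some $\Delta_{n+i}$ with $i<j$ is at least $\kappa^2\ell_n^2$. It is then at least $\kappa^2\ell_n^3/(4K\gamma_n)$.
- All these $\Delta_{n+i}$ are smaller. Then $a_{n+j}$ lies in the band by Lemma 5.2, and iterating Lemma 5.1 gives $\ell_{n+j}\ge\kappa\ell_n$. Given the preceding coefficients, $|x_{n+j}|\le\kappa\ell_n/4$ with probability at least $\kappa\ell_n/(4K\gamma_n)$. When this happens, (11) and (14) give $\Delta_{n+j}\ge\kappa^2\ell_n^2/2$.

This proves (15). Since $\sum\Delta_n\le\|f\|^2$, it follows that $\mathbb E\sum_{n\text{ low}}\ell_n^3/\gamma_n<\infty$.

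By (13), $e_{n+1}\ne\pm e_n$ requires $|x_n|\le2L\ell_n$. This has conditional probability at most $4L\ell_n/((K-1)\gamma_n)$, and it implies $a_{n+1}\le3L\ell_n$. Therefore, almost surely,
$$\sum_{n\text{ low},\ e_{n+1}\ne\pm e_n}a_{n+1}^2<\infty. \tag{16}$$

Put $y_n=p_n$ for low $n$ and $y_n=r_{n-1}$ for high $n$. Then $\|y_n-r_{n-1}\|_1\le2K\gamma_n$. If $n$ and $n+1$ are both low, then $y_{n+1}-y_n=x_ne_n-a_{n+1}e_{n+1}$. This vanishes when $e_{n+1}=\pm e_n$, and otherwise has $\|\cdot\|_1$-norm at most $2a_{n+1}$. If either index is high, then
$$\|y_{n+1}-y_n\|_1\le3K\gamma_n\le6K\min\{c_n,c_{n+1}\}.$$

Define $b_n=12Kc_n$ for high $n$. Define $b_n=2a_n$ if $n-1$ and $n$ are low and $e_n\ne\pm e_{n-1}$, and $b_n=0$ in the remaining cases. Then
$$\|f-r_{n-1}\|_1\le4K\gamma_1+b_1+\dots+b_n.$$
By (16) and Lemma 4.1 with $\bar c_n=K\gamma_n$, we have $\sum a_nb_n<\infty$ almost surely. Lemma 4.2 completes the proof of Theorem 2.4. $\square$

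**Remark 5.3.** The following dictionaries are regular.

(a) *Dictionaries whose distinct elements are at distance at least $d>0$.* Since $(p,e)=0$, we may take $L=\max\{1,d^{-2}\}$. This covers coherence less than one and symmetrized normalized Schauder bases. It also covers the counterexample of [4], where each new element has a projection of length less than $2/\sqrt5$ onto the span of the earlier ones. So "almost surely" in Theorem 2.4 cannot be replaced by "always".

(b) *Unit elementary tensors in $H_1\otimes\dots\otimes H_d$.* Inequality (4) is trivial if $(g,e)\le0$. Otherwise choose the unit factors of $e$ and $g$ so that corresponding factors form acute angles $\psi_i$. Then $\cos\psi_i\ge(g,e)$, so $\psi_i\le2\|g-e\|$.

Rotating the $i$th factor at speed $\psi_i$ gives a curve $g(s)\in D$, $s\in\mathbb R$, with $g(0)=e$ and $g(1)=g$. Both $(r,g(s))$ and $(e,g(s))$ are maximal at $s=0$. Hence $\varphi(s)=(p,g(s))$ satisfies $\varphi(0)=\varphi'(0)=0$. The product rule gives $|\varphi''|\le(\sum\psi_i)^2\|p\|_D$, so (4) holds with $L=2d^2$.

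(c) *All time-frequency shifts of the normalized Gaussian, with all unimodular factors, in the complex space $L^2(\mathbb R)$ regarded as a real space.* The Bargmann transform turns $H$ into the Fock space of entire functions. The elements of $D$ become $\zeta k_z$ with $|\zeta|=1$, where $\langle F,k_z\rangle=F(z)\exp(-|z|^2/2)$. By invariance we may assume $e=k_0=1$.

Maximality gives $r'(0)=0$, so $p=r-r(0)$ vanishes to second order at the origin. The maximum principle on the unit disc then yields $|(p,\zeta k_z)|\le2\|p\|_D\min\{1,|z|^2\}$. On the other hand,
$$\|\zeta k_z-k_0\|^2\ge2-2\exp(-|z|^2/2)\ge\tfrac12\min\{1,|z|^2\}.$$
So (4) holds with $L=4$.

## 6 Generalization and proof of Theorem 2.5

In the example of Section 3 the algorithm changes its expanding element for the sake of a tiny improvement. A weak algorithm can decline such changes. Earlier elements are also reused in lazy conditional gradient methods [8], where the purpose is to save oracle calls.

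We say that a realization has *hysteresis* $q\in(0,1)$ if, for every $n$,
$$e_{n+1}=\pm e_n\qquad\text{or}\qquad|(r_n,e_n)|\le q\,(r_n,e_{n+1}).$$
For every $t<1$ the following rule gives such a realization, with $q=\sqrt t$. Keep one of $\pm e_n$ if it satisfies the condition of Definition 1.1. Otherwise choose any $e_{n+1}$ with $(r_n,e_{n+1})\ge\sqrt t\,\|r_n\|_D$.

**Theorem 6.1.** *Let $D$ be any dictionary and $t\in(0,1]$. Allow arbitrary real coefficients $c_n$, which may depend on the course of the expansion. A realization with hysteresis converges if and only if $a_n\to0$. In particular, it converges in each of the following cases:*

1. *the $c_n$ are positive and satisfy (1);*
2. *$c_n=(1+\varepsilon_n)a_n+\xi_n$, where $\sup|\varepsilon_n|<1$ and $\xi_n\to0$.*

*Proof.* If $e_n=\pm e_{n-1}$, then $a_n=|x_{n-1}|$ and $p_n=p_{n-1}$. Otherwise $|x_{n-1}|\le qa_n$, so
$$\Delta_{n-1}\ge(1-q^2)a_n^2,\qquad\|p_n-p_{n-1}\|_1\le2a_n.$$
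Thus (12) holds. Put $b_n=2a_n$ if $n=1$ or $e_n\ne\pm e_{n-1}$, and $b_n=0$ otherwise. Then
$$\sum a_nb_n<\infty,\qquad\|f-r_{n-1}\|_1\le a_n+b_1+\dots+b_n.$$
If $a_n\to0$, Lemma 4.2 gives $r_n\to0$. The converse is obvious.

In the first case, $a_n\to0$ by Lemma 4.1. In the second, (11) gives
$$a_{n+1}\le|\varepsilon_n|a_n+|\xi_n|+\sqrt{\Delta_n},$$
and again $a_n\to0$. $\square$

Theorem 2.5 follows from the first case and the selection rule above. The necessity of (1) is clear, since $f=\sum c_ne_n$ implies $c_n\to0$ and $\|f\|\le\sum c_n$.

The second case concerns the expansions with computational errors introduced by Galatenko and Livshits [9]. With exact selection, absolute errors $\xi_n=o(1/\sqrt n)$ are harmless, while errors of order $1/\sqrt n$ can destroy convergence [10]. With hysteresis, the absolute errors only have to tend to zero.

## 7 Conclusion

For exact expansions and bands generated by slow sequences, the series $\sum(n\gamma_n)^{-2}$ decides whether the size of the coefficients obstructs convergence. When it converges, one example defeats every choice within the band. The obstruction requires both exact selection and a dictionary that is not regular.

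We do not know whether Theorem 2.1 remains true when the upper bound in (2) is removed. The question from [5] of describing the dictionaries for which every sequence satisfying (1) gives convergent exact expansions is not settled here.
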